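# Limits of mean assignment in a stochastic network control system

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Network Control System (NCS), the input of a plant is updated only when a transmission occurs. Soltani and Singh proposed choosing a static feedback gain so that such a system has a prescribed steady-state mean and a small variance. We ask which means can be prescribed at all without losing mean-square stability. We consider a linear plant with a nonzero constant drift, state-independent disturbances, independent and identically distributed transmission intervals, and a gain with no feedforward term. We show that the equilibria that cannot be assigned form a closed convex set. For periodic transmissions, a controllable sampled plant and at least two independent inputs, this set lies on an explicit ray. In contrast, for every interval distribution with a density, every convex body is approximated by an affine section of this set for some stable plant. For every fixed density satisfying a mild regularity condition, including all gamma and log-normal densities, it is NP-hard to decide whether a mean can be assigned. It is also NP-hard to approximate its smallest assignable multiple within any constant factor. For Poisson transmissions and plants of order $n$, the factor can be raised to $n^{1/4-\epsilon}$. The hard instances have a growing number of inputs.

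## I. Introduction

When a feedback loop is closed over a shared network, the times at which the controller reaches the plant are often random. If the intervals between transmissions are independent and identically distributed (iid), the sampled plant is a linear system with iid coefficients. Finding a state-feedback gain that stabilizes it in mean square is a well-understood problem, solved by a Riccati equation or a linear matrix inequality [2]–[4]. A designer usually also wants specified statistics of the state, as in covariance control [5], [6]. Soltani and Singh [1] computed the first two moments of an NCS with renewal transmissions. They proposed to set the mean through the gain and to spend the remaining freedom on minimizing the variance. Their formulas test a given gain, but they do not tell whether a suitable gain exists.

Prescribing the mean fixes the action of the gain on one vector. The design problem therefore resembles static output feedback with one unmeasured direction. General static output feedback was recently proved NP-hard [7]–[10], but those results do not cover this case, which is easy for deterministic plants. With several inputs it falls within the range of Kimura's pole assignment method [11]. With one input it imposes a single affine constraint on the characteristic polynomial, a problem solved explicitly by Blondel, Gürbüzbalaban, Megretski and Overton [12]. Thus, random timing without a prescribed mean is tractable, and so is a prescribed mean without random timing.

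Here, we show that the combination is intractable. We first prove that the equilibria that cannot be assigned always form a convex set. Then, for any interval density and any graph, we construct a stable plant for which a section of this set encodes the independent sets of the graph. Under a mild regularity condition on the density, it follows that even feasibility of the design problem in [1] is NP-hard. The obstruction comes from the timing: on the same plants, all the nonzero targets that we use can be assigned under every constant period. Our results concern the control law of [1], which has no feedforward term. Such a term would decouple the mean from stability.

Section II formulates the problem, and Section III describes the assignable means. Section IV gives the construction and its consequences, and Section V concludes. Proofs are in the Appendix.

## II. Mean assignment under random transmissions

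Let the state $x\in\mathbb R^n$ and the input $u\in\mathbb R^m$ obey

$$dx=(\hat a+Ax+Bu)\,dt+C\,dw,\qquad u(t_s^+)=Kx(t_s^-)+\eta_s, \tag{1}$$

with $u$ held constant between the transmission times $t_s$. Here $\hat a\ne0$, $w$ is a Wiener process, and the channel errors $\eta_s$ are iid with zero mean and finite variance. The intervals $T_s=t_s-t_{s-1}$ are iid copies of a positive random variable $T$ with finite mean. The three sources of randomness are independent. This is the model of [1] without state-dependent disturbance.

We write $\langle\cdot\rangle$ for the expected value, $|\cdot|$ for the Euclidean norm, and $|x|_P^2=x^\top Px$. Define

$$\Phi(t)=\int_0^te^{At'}dt',\qquad M_K(t)=I+\Phi(t)(A+BK). \tag{2}$$

An omitted argument is understood to be $T$. We assume that $\langle\|\Phi\|^2\rangle<\infty$, which is automatic when $A$ is Hurwitz. At the transmission times,

$$x(t_s)=M_K(T_s)\,x(t_{s-1})+\Phi(T_s)\hat a+\text{zero-mean noise}. \tag{3}$$

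We call $K$ *stabilizing* if the spectral radius of $\langle M_K\otimes M_K\rangle$ is less than one. This is the second-moment stability condition of [1], written at the transmission times. When $A$ is Hurwitz and $C=I$, it is equivalent to boundedness of the covariance in (3), because the noise covariance is then finite and positive definite. By the standard Lyapunov criterion [2], [3], $K$ is stabilizing if and only if

$$\langle M_K^\top PM_K\rangle\prec P\quad\text{for some }P\succ0. \tag{4}$$

For a stabilizing gain, $I-\langle M_K\rangle=-\langle\Phi\rangle(A+BK)$ is invertible. Hence the steady-state mean is $\bar x=-(A+BK)^{-1}\hat a$. It belongs to the affine set of equilibria

$$\mathcal E=\{\bar x:\ A\bar x+\hat a\in\operatorname{range}B\}.$$

An equilibrium $\bar x$ is *assignable* if some stabilizing $K$ satisfies $(A+BK)\bar x=-\hat a$. Otherwise it is *forbidden*. We denote the set of forbidden equilibria by $\mathcal F$. The variance minimization problem of [1] is feasible precisely when its target mean is assignable.

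## III. Assignable means of NCS

### A. General transmission times

Let $\mathcal P$ be the set of matrices $P\succ0$ that satisfy (4) for at least one gain. This set does not depend on the target. Put

$$\mu=\langle\Phi\hat a\rangle,\qquad S=\langle\Phi\hat a\hat a^\top\Phi^\top\rangle .$$

In Appendix A, we prove the following characterization.

**Theorem 1.** *An equilibrium $\bar x$ is assignable if and only if*

$$\langle|\bar x-\Phi\hat a|_P^2\rangle<|\bar x|_P^2\quad\text{for some }P\in\mathcal P. \tag{5}$$

*Consequently, $\mathcal F$ is the closed convex set*

$$\mathcal F=\{\bar x\in\mathcal E:\ 2\mu^\top P\bar x\le\operatorname{tr}(PS)\ \text{ for all }P\in\mathcal P\}. \tag{6}$$

### B. Fully actuated plants

Suppose that $B$ has full row rank and $\langle\Phi\rangle$ is invertible. Then $\mathcal P$ contains every positive definite matrix (Appendix A), and (6) becomes

$$\mathcal F=\{\bar x:\ \bar x\mu^\top+\mu\bar x^\top\preceq S\}. \tag{7}$$

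For the scalar plant of [1], a mean is therefore assignable if and only if $\bar x/\hat a>\langle\Phi^2\rangle/(2\langle\Phi\rangle)$. When $A=0$, this reads

$$\frac{\bar x}{\hat a}>\frac{\langle T\rangle}{2}\,(1+CV_T^2),$$

where $CV_T$ is the coefficient of variation of $T$. This agrees with the stability condition found in [1] for that limit.

### C. The limit of periodic transmissions

For constant intervals, the set (7) collapses to a ray. In Appendix B, we show that two inputs already suffice for this.

**Theorem 2.** *Suppose that $T$ is constant, $(e^{AT},\Phi B)$ is controllable, and $\operatorname{rank}B\ge2$. Then*

$$\mathcal F=\mathcal E\cap\{t\,\Phi\hat a:\ t\le 1/2\}. \tag{8}$$

One might hope for a common generalization of (7) and (8) that can be evaluated efficiently. The next section rules this out unless $\mathrm P=\mathrm{NP}$.

## IV. A network control system built from a graph

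### A. The plant

Suppose that $T$ has a density $f$. Fix $\varepsilon\in(0,1)$ and a graph $G$ of maximum degree at most $\Delta$, where $\Delta\ge1$. For a real vector $\theta$ indexed by the vertices, define the norm

$$\|\theta\|_G=\max_{U\text{ independent in }G}\Big(\sum_{v\in U}\theta_v^2\Big)^{1/2}.$$

For the all-ones vector, its square is the independence number $\alpha(G)$.

Set $k=\Delta+2$ and $\beta=1/\lceil4k/\varepsilon\rceil$. Append $1/\beta$ isolated vertices to $G$, and extend $\theta$ by zero on them. This does not change $\|\theta\|_G$. Number all the vertices $1,\dots,r$.

Choose a rational $\delta>0$ with $\langle e^{-2\delta T}\rangle\ge1-\beta$, and define

$$\psi_j(t)=e^{-\delta t}\,t^j/j!,\qquad j=0,\dots,k-1.$$

Since $T$ has a density, the Gram matrix $\Gamma=(\langle\psi_j\psi_{j'}\rangle)$ is positive definite. Choose an integer $\sigma\ge1$ with $\sigma^{-1}I\preceq\Gamma\preceq\sigma I$, and put

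$$h=\min_{b_0,\dots,b_{k-2}}\Big\langle\Big|\psi_{k-1}+\sum_{j<k-1}b_j\psi_j\Big|^2\Big\rangle\in[\sigma^{-1},\sigma]. \tag{9}$$

Real and complex coefficients give the same minimum. Next, let

$$\chi(\omega)=\sup_{|\xi|\ge\omega}\ \max_{\psi,\tilde\psi\in\{1,\psi_0,\dots,\psi_{k-1}\}}\big|\langle\psi\tilde\psi\,e^{i\xi T}\rangle\big| .$$

By the Riemann–Lebesgue lemma, $\chi(\omega)\to0$ as $\omega\to\infty$. Choose positive integers $\omega,\Lambda,L$ with

$$2rk\sigma\chi(\omega)\le\beta,\qquad \Lambda=(k\sigma r/\beta)^k,\qquad L=4rk^2\sigma^3\Lambda^3/\beta. \tag{10}$$

The state has one block $x_v\in\mathbb C^k$ for each vertex. Complex notation is only a convenience: the plant is real, of order $n=2kr$, and all real gains are allowed. Let $e_1,\dots,e_k$ be the unit vectors of $\mathbb C^k$, and let $N$ be the shift with $Ne_1=0$ and $Ne_j=e_{j-1}$. Define

$$(Ax)_v=\big((i\omega v-\delta)I+N\big)x_v. \tag{11}$$

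Thus $A$ is Hurwitz.

The input $u$ contains a complex entry $q_v$ for each vertex, a complex entry $q_\ell$ for each edge, and some private complex entries. We define a linear map $H$ from inputs to states. If $\ell_1,\dots,\ell_p$ are the edges at $v$, then

$$(Hu)_v=\big(*,\ L(q_{\ell_1}-q_v),\dots,L(q_{\ell_p}-q_v),\ *,\dots,*,\ q_v\big)^\top\in\mathbb C^k. \tag{12}$$

Each $*$ is a private entry that appears nowhere else. Finally, set

$$B=-AH,\qquad C=I,\qquad \hat a=Ag\ \text{ with }\ g_v=ie_k,\qquad \bar x(\theta)_v=\theta_ve_1. \tag{13}$$

Both $g$ and $\bar x(\theta)$ lie in $\mathcal H=\operatorname{range}H$. Hence $\hat a$ and $A\bar x(\theta)$ lie in $\operatorname{range}B$, and every $\bar x(\theta)$ is an equilibrium.

### B. The forbidden means

In Appendices C–E, we show that the forbidden targets form, up to the factor $1\pm\varepsilon$, a ball of the norm $\|\cdot\|_G$.

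**Theorem 3.** *For the plant (11)–(13), the following hold.*

1. *If $T$ has density $f$ and $\|\theta\|_G\ge(1+\varepsilon)\sqrt{h/2}$, then $\bar x(\theta)$ is assignable.*
2. *If $T$ has density $f$ and $\|\theta\|_G\le(1-\varepsilon)\sqrt{h/2}$, then $\bar x(\theta)$ is forbidden.*
3. *If $T$ is instead any positive constant, then $\bar x(\theta)$ is assignable for every $\theta\ne0$.*

The intuition is as follows. A small mean requires a large gain, which amplifies the randomness in the timing. Blocks that rotate at different frequencies respond to this randomness in nearly uncorrelated ways, so the controller benefits from averaging over many of them. However, a block is useful only if its whole chain is kept under control. By (12), this forces useful adjacent blocks to share nearly the same last input, and a connected group of blocks is then worth no more than its best member.

Nonuniform sampling was used to separate modes in estimation by Park and Sahai [13]. Independent sets were used to prove hardness of controller design for partially observed Markov decision processes by Vlassis, Littman and Barber [14], through a different reduction.

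For complete graphs, $\|\cdot\|_G$ is the maximum norm. This gives a converse to the convexity in Theorem 1 (Appendix F).

**Corollary.** *Let $T$ have a density, let $\mathcal K\subset\mathbb R^d$ be a compact convex set with the origin in its interior, and let $\varepsilon\in(0,1)$. There are a plant with Hurwitz $A$ and an injective affine map $J:\mathbb R^d\to\mathcal E$ such that*

$$(1-\varepsilon)\mathcal K\subset J^{-1}(\mathcal F)\subset(1+\varepsilon)\mathcal K .$$

### C. Control design

Suppose that $\hat a$ and $A\bar x$ lie in $\operatorname{range}B$. Then $\hat a$ is a constant load at the input, and all multiples of $\bar x$ are equilibria. The smallest offset that the controller can leave in this direction is

$$s^*=\inf\{s>0:\ s\bar x\text{ is assignable}\}.$$

The origin is forbidden, so Theorem 1 shows that a positive multiple $s\bar x$ is assignable exactly when $s>s^*$. Take $\theta_v=1$ on the original vertices of $G$. Theorem 3 then gives

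$$(1-\varepsilon)\sqrt{\frac{h}{2\alpha(G)}}\ \le\ s^*\ \le\ (1+\varepsilon)\sqrt{\frac{h}{2\alpha(G)}}, \tag{14}$$

where $\alpha(G)$ refers to the original graph. Under periodic transmissions, the same plant has $s^*=0$.

To control the size of $\omega$, we assume that $f$, extended by zero to negative times, satisfies

$$\int_{\mathbb R}|f(t+s)-f(t)|\,dt=O(s^\nu)\quad\text{as }s\downarrow0,\ \text{ for some }\nu\in(0,1]. \tag{15}$$

This holds for every density of bounded variation, however concentrated it is, including the log-normal densities. It also holds for every gamma density. In Appendix G, we prove the following, with NP-hardness understood under polynomial-time Turing reductions.

**Theorem 4.** *Fix a density satisfying (15). Consider rational data $(A,B,\hat a,\bar x)$ of arbitrary dimensions, with $A$ Hurwitz, $\hat a\neq 0$, $\hat a,A\bar x\in\operatorname{range}B$, and $0<s^*<\infty$.*

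1. *It is NP-hard to decide whether $\bar x$ is assignable, and to approximate $s^*$ within any fixed factor. Both statements hold with numerators and denominators bounded by a polynomial in $n$.*
2. *If $f(t)=e^{-t}$, then for every fixed $\epsilon\in(0,1/4)$ it is NP-hard to approximate $s^*$ within the factor $n^{1/4-\epsilon}$, for data written in binary.*

## V. Conclusion

We studied which means a static gain can assign in a linear NCS with renewal transmissions and state-independent disturbances. The forbidden equilibria form a convex set, which is explicit in the fully actuated and periodic cases of Section III. For every interval density, sections of this set approximate arbitrary convex bodies. Under condition (15), testing membership is NP-hard even for stable plants. Unless $\mathrm P=\mathrm{NP}$, the moment formulas of [1] therefore cannot be extended to a general polynomial-time test of whether a desired mean is achievable.

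Our plants have many inputs, and their oscillation frequencies are chosen according to the density. The complexity remains open for a fixed number of inputs, for plants with real eigenvalues, and for random intervals that take finitely many values.

## Appendix

### A. Proof of Theorem 1 and equation (7)

If $K$ assigns $\bar x$, then $\bar x\ne0$ and $M_K\bar x=\bar x-\Phi\hat a$. Thus (4) implies (5).

The converse is a completion argument of the kind that underlies Parrott's theorem [15]. Let $P$ satisfy (5), and let it satisfy (4) with the gain $K_0$. Consider the quadratic form

$$\mathfrak q(x,u)=\langle|x+\Phi(Ax+Bu)|_P^2\rangle-|x|_P^2 .$$

It is negative definite on the graph of $K_0$. Choose $\bar u$ with $A\bar x+B\bar u=-\hat a$. By (5), $\mathfrak q(\bar x,\bar u)<0$.

The vectors in the graph of $K_0$ that are $\mathfrak q$-orthogonal to $(\bar x,\bar u)$ form a subspace of dimension at least $n-1$. Adjoining $(\bar x,\bar u)$ gives a subspace of dimension at least $n$ on which $\mathfrak q$ is negative definite. Since $\mathfrak q(0,u)\ge0$, this subspace contains no nonzero vector $(0,u)$. It is therefore the graph of a gain $K$. This gain satisfies (4) and $K\bar x=\bar u$, so it assigns $\bar x$. Expanding the square in (5) gives (6). ∎

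The following lemma supplies elements of $\mathcal P$. It holds for any distribution of $T$ allowed in Section II.

**Lemma 1.** *Let $A=\operatorname{diag}(A_1,A_2)$, with $A_2$ Hurwitz or absent. Suppose that the first block row $B_1$ of $B$ has full row rank, and that the first block $\langle\Phi_1\rangle$ of $\langle\Phi\rangle$ is invertible. Then an equilibrium $\bar x$ is assignable whenever some real linear functional $c$ of the first block satisfies*

$$\langle c(\bar x-\Phi\hat a)^2\rangle<c(\bar x)^2. \tag{16}$$

*The invertibility assumption holds if $A_1$ is Hurwitz.*

*Proof.* Fix any $P_1\succ0$. Choose $K=[K_1\ \ 0]$ with $A_1+B_1K_1=-\kappa\langle\Phi_1\rangle^{-1}$. Then $M_K$ is block lower triangular. Its first diagonal block satisfies

$$\langle M_{11}^\top P_1M_{11}\rangle=(1-2\kappa)P_1+O(\kappa^2)\prec P_1$$

for small $\kappa>0$. If $A_2$ is absent, this shows that $P_1\in\mathcal P$, and (7) follows from (6).

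Otherwise, let $P_2\succ0$ solve $A_2^\top P_2+P_2A_2=-I$, and put $P=\operatorname{diag}(P_1,\rho P_2)$. The second diagonal block of $M_K$ is $e^{A_2T}$, so

$$P-\langle M_K^\top PM_K\rangle=\begin{bmatrix}X_1+O(\rho)&O(\rho)\\O(\rho)&\rho X_2\end{bmatrix},\qquad X_1,X_2\succ0 .$$

By the Schur complement, $P\in\mathcal P$ for all small $\rho>0$. In either case, the form $c(x)^2$ lies in the closure of $\mathcal P$, and the strict inequality (16) implies (5).

If $A_1$ is Hurwitz, the eigenvalues of $\langle e^{A_1T}\rangle$ have modulus less than one. Hence $\langle\Phi_1\rangle=A_1^{-1}(\langle e^{A_1T}\rangle-I)$ is invertible. ∎

### B. Proof of Theorem 2

We first prove a claim by eigenvector assignment, in the spirit of [11]:

*If $(F,Y)$ is controllable, $\operatorname{rank}Y\ge2$, and $x,Fx$ are linearly independent, then $F+YK$ is Schur stable for some $K$ with $Kx=0$.*

If $Y$ has full row rank, choose $K$ with $Kx=0$ so that $F+YK$ vanishes on a complement of $\mathbb Rx$ that contains $Fx$. The resulting matrix is nilpotent. This covers $n=2$.

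Otherwise, $n\ge3$, and both $\operatorname{range}Y$ and $\operatorname{span}\{x,Fx\}$ are proper subspaces. By controllability, a given proper subspace contains the range of $(\lambda I-F)^{-1}Y$ for only finitely many $\lambda$. A vector space is not the union of two proper subspaces, so there are $\lambda\in(-1,1)$ and $y=(\lambda I-F)^{-1}Yu$ lying outside both. Choose $K_1$ with $K_1x=0$ and $K_1y=u$. Then $(F+YK_1)y=\lambda y$.

In the quotient by $\mathbb Ry$, the induced pair is controllable, the input rank is unchanged, and the images of $x$ and $Fx$ remain independent. By induction on $n$, the quotient has a suitable gain. Adding its lift to $K_1$ proves the claim.

We turn to the theorem. The matrix $\Phi$ is invertible, since a left null vector would annihilate both $\Phi B$ and $e^{AT}-I=\Phi A$, contradicting controllability. The origin is never assignable. For a nonzero equilibrium $\bar x$, choose $K_0$ with $(A+BK_0)\bar x=-\hat a$. Put $F=M_{K_0}$ and $Y=\Phi B$, so that $F\bar x=\bar x-\Phi\hat a$.

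If $\bar x$ is not a multiple of $\Phi\hat a$, the claim shows that it is assignable. If $\bar x=t\Phi\hat a$, every gain with $(A+BK)\bar x=-\hat a$ has the closed-loop eigenvalue $1-1/t$. Stability then requires $t>1/2$. This condition is also sufficient, because the controllable quotient by $\mathbb R\bar x$ can be stabilized. ∎

### C. Second-order moments over one interval

From now on the plant is (11)–(13). Let

$$\Psi(t)=e^{(N-\delta I)t}=\sum_{j=0}^{k-1}\psi_j(t)N^j ,$$

and let $\iota_vy$ be the state with $y$ in block $v$ and zero elsewhere. For a real positive semidefinite form $P$ on the state space, define the Hermitian forms

$$|y|_{P_v}^2=\tfrac12\big(|\iota_vy|_P^2+|\iota_v(iy)|_P^2\big),\qquad |y|_{Q_v}^2=\langle|\Psi(T)y|_{P_v}^2\rangle,\qquad |z|_Q^2=\sum_v|z_v|_{Q_v}^2 .$$

**Lemma 2.** *If $T$ has density $f$, then for all such $P$ and all states $w,z$,*

$$(1-\beta)\big(|w|_P^2+|z|_Q^2\big)\le\langle|w+e^{AT}z|_P^2\rangle\le(1+\beta)\big(|w|_P^2+|z|_Q^2\big). \tag{17}$$

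*Proof.* All terms are linear in $P$. We may therefore assume that $|x|_P^2=c(x)^2$, where $c(x)=\operatorname{Re}\sum_vc_v^\top x_v$ with $c_v\in\mathbb C^k$. Then $|y|_{P_v}^2=\frac12|c_v^\top y|^2$ and

$$c(w+e^{At}z)=\sum_{j=-r}^re^{i\omega jt}\varphi_j(t),$$

where $\varphi_0=c(w)$, $\varphi_v=\frac12c_v^\top\Psi z_v$, and $\varphi_{-v}=\overline{\varphi_v}$. Put $a_j=\langle|\varphi_j|^2\rangle^{1/2}$, so that $\sum_ja_j^2=|w|_P^2+|z|_Q^2$.

Each $\varphi_j$ is a constant or a combination of $\psi_0,\dots,\psi_{k-1}$. The absolute values of its coefficients sum to at most $\sqrt{k\sigma}\,a_j$. Hence the cross terms in the second moment have total modulus at most

$$k\sigma\chi(\omega)\sum_{j\ne j'}a_ja_{j'}\le2rk\sigma\chi(\omega)\sum_ja_j^2\le\beta\sum_ja_j^2 .$$

This proves (17). ∎

We will apply the lemma through two identities, both of which follow from $\Phi A=e^{AT}-I$:

$$M_Kx=HKx+e^{AT}(x-HKx),\qquad \bar x-\Phi\hat a=\bar x+g-e^{AT}g. \tag{18}$$

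### D. Proof of Theorem 3, parts 1 and 3

Let $U$ be an independent set. Each edge meets at most one vertex of $U$, so the map $u\mapsto((Hu)_v)_{v\in U}$ is onto. Thus Lemma 1 applies, with the blocks in $U$ forming the first block.

For part 1, write $\bar x=\bar x(\theta)$ and $a=\|\theta\|_G^2$. Choose an independent set $U$ with $\sum_{v\in U}\theta_v^2=a$ that contains all the appended vertices. Then $|U|\ge1/\beta$. By (9), there is $b\in\mathbb R^k$ with first entry $1$ and $\langle(b^\top\Psi e_k)^2\rangle=h$. Define

$$c(x)=\operatorname{Re}\sum_{v\in U}\Big(\theta_vb+\frac{ia}{|U|}e_k\Big)^{\!\top}x_v .$$

Then $c(\bar x)=a$ and $c(g)=-a$, so $c(\bar x+g)=0$. Apply (17) and (18) to the form $c(x)^2$. Since $e_k^\top\Psi e_k=e^{-\delta T}$, we obtain

$$\langle c(\bar x-\Phi\hat a)^2\rangle\le\frac{1+\beta}{2}\sum_{v\in U}\Big(h\theta_v^2+\frac{a^2}{|U|^2}\Big)\le\frac{1+\beta}{2}\,(ha+\beta a^2).$$

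The right side is less than $a^2$ whenever $h/2\le(1-2\beta)a$. This holds because $a\ge(1+\varepsilon)^2h/2$ and $\beta\le\varepsilon/12$. Lemma 1 proves part 1.

For part 3, let $T$ be constant, and take $U=\{v\}$ with $\theta_v\ne0$. By (18), block $v$ of $\bar x-\Phi\hat a$ has last entry $i(1-e^{(i\omega v-\delta)T})\ne0$. It is therefore linearly independent of $\theta_ve_1$. Some real functional of this block vanishes on the former vector and not on the latter, and it satisfies (16). ∎

### E. Proof of Theorem 3, part 2

Suppose that $\bar x=\bar x(\theta)$ is assignable. Take $P\in\mathcal P$ satisfying (5), and scale it so that $|g|_Q=1$. Define the positive numbers

$$\tau_v=|e_1|_{P_v}^2,\qquad d_v=\min\{|z|_{Q_v}^2:\ z\in\mathbb C^k,\ z_k=1\}.$$

Then $\sum_vd_v\le1$. By (5), (17) and (18),

$$\sqrt{1-\beta}\le|\bar x|_P\le\sum_v|\theta_v|\sqrt{2\tau_v}. \tag{19}$$

We bound the right side in five steps.

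*Step 1: upper bounds on the forms.* The bounds on $\Gamma$ give

$$\sigma^{-1}\sum_{j=0}^{k-1}|N^jz|_{P_v}^2\le|z|_{Q_v}^2\le\sigma\sum_{j=0}^{k-1}|N^jz|_{P_v}^2. \tag{20}$$

Taking $z=e_k$ shows that the trace of the Hermitian form $P_v$ is at most $\sigma$. Consequently, using $\Gamma\preceq\sigma I$ once more for the last inequality,

$$|z|_{P_v}^2\le\sigma|z|^2,\qquad |z|_{Q_v}^2\le k\sigma^2|z|^2,\qquad \langle|\Psi z|_{Q_v}^2\rangle\le k^2\sigma^3|z|^2. \tag{21}$$

*Step 2: a consequence of stability.* Let

$$R_v(y)=\min_{w\in\mathcal H}|\iota_vy-w|_Q^2 .$$

This is a Hermitian form, since $\mathcal H$ is a complex subspace. Also $R_v(e_1)=0$, since the first entry of each block has a private input.

Let $K$ satisfy (4) with this $P$. By (17) and (18), $(1-\beta)|x-HKx|_Q^2\le|x|_P^2$ for all $x$. Averaging over $x=\iota_vy$ and $x=\iota_v(iy)$ shows that the Hermitian form $P_v-(1-\beta)R_v$ is positive semidefinite. Its value at $e_1$ is $\tau_v$. The Cauchy–Schwarz inequality for this form provides a complex linear functional $c_v$ with

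$$c_v(e_1)=\sqrt{\tau_v},\qquad |y|_{P_v}^2\ge|c_v(y)|^2+(1-\beta)R_v(y)\quad\text{for all }y. \tag{22}$$

By (21), $c_v$ has norm at most $\sqrt\sigma$.

The map $z\mapsto(c_v(N^jz))_{j=0}^{k-1}$ is triangular, has diagonal entries $\sqrt{\tau_v}$, and has norm at most $\sqrt{k\sigma}$. The square of its least singular value is thus at least $\tau_v^k/(k\sigma)^{k-1}$. Together with (20) and (22), this gives $|z|_{Q_v}^2\ge(\tau_v/(k\sigma))^k|z|^2$.

Call $v$ *active* if $\tau_v\ge\beta^2/(\sigma r^2)$. By the choice of $\Lambda$,

$$|z|\le\Lambda|z|_{Q_v}\quad\text{for every active }v\text{ and all }z\in\mathbb C^k. \tag{23}$$

*Step 3: connected active blocks share an input.* Let $\mathcal C$ be a connected component of the subgraph induced by the active vertices. For $v\in\mathcal C$, put

$$d_{\mathcal C}=\sum_{v'\in\mathcal C}d_{v'},\qquad \pi_v=d_v/d_{\mathcal C}.$$

With $\zeta=2r\Lambda/L$, we claim that

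$$R_v(y)\ge d_v(1-\pi_v)|y_k|^2-2\zeta|y|_{Q_v}^2\quad\text{for all }y\in\mathbb C^k. \tag{24}$$

Write $Y=|y|_{Q_v}$, and let $Hu$ be the $Q$-orthogonal projection of $\iota_vy$ onto $\mathcal H$. Then $|Hu|_Q\le Y$. By (12) and (23), $|q_\ell-q_{v'}|\le\Lambda Y/L$ for every active $v'$ and every edge $\ell$ at $v'$. Following paths in $\mathcal C$ gives $|q_{v'}-q_v|\le\zeta Y$ for all $v'\in\mathcal C$.

The definition of $d_{v'}$, the triangle inequality and $d_{\mathcal C}\le1$ now give

$$\begin{aligned}
\sqrt{R_v(y)}&\ge\Big(d_v|y_k-q_v|^2+\sum_{v'\in\mathcal C\setminus\{v\}}d_{v'}|q_{v'}|^2\Big)^{1/2}\\
&\ge\Big(d_v|y_k-q_v|^2+(d_{\mathcal C}-d_v)|q_v|^2\Big)^{1/2}-\zeta Y\ \ge\ Z-\zeta Y,
\end{aligned}$$

where $Z=\sqrt{d_v(1-\pi_v)}\,|y_k|$. The last step minimizes over $q_v$. It follows that $R_v(y)\ge Z^2-2\zeta YZ$, this being trivial when $Z<\zeta Y$. Since $Z\le Y$, we obtain (24).

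*Step 4: the contribution of an active block.* Let $v$ be active, and let $z$ attain the minimum that defines $d_v$. By (23), $|z|^2\le\Lambda^2d_v$. The random vector $y=\Psi(T)z$ has three properties.

- In the expansion $c_v(y)=\sum_j\psi_j\,c_v(N^jz)$, the coefficient of $\psi_{k-1}$ is $\sqrt{\tau_v}$. Hence $\langle|c_v(y)|^2\rangle\ge h\tau_v$ by (9).
- Its last entry is $e^{-\delta T}$, so $\langle|y_k|^2\rangle\ge1-\beta$.
- By (21) and (10), $2\zeta\langle|y|_{Q_v}^2\rangle\le2\zeta k^2\sigma^3\Lambda^2d_v=\beta d_v$.

Taking expected values in (22) and (24), we obtain

$$d_v=\langle|y|_{P_v}^2\rangle\ge h\tau_v+(1-\beta)^2d_v(1-\pi_v)-\beta d_v .$$

Therefore

$$h\tau_v\le d_v(\pi_v+3\beta). \tag{25}$$

*Step 5: summation.* The weights $\pi_v$ sum to one on each active component. Choosing a vertex with the largest $|\theta_v|$ in each component gives an independent set, so

$$\sum_{v\text{ active}}\pi_v\theta_v^2\le\|\theta\|_G^2 .$$

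Greedy coloring partitions the vertices into at most $\Delta+1\le k$ independent sets, so $|\theta|^2\le k\|\theta\|_G^2$. By (25), the Cauchy–Schwarz inequality and $\sum_vd_v\le1$,

$$\sum_{v\text{ active}}|\theta_v|\sqrt{h\tau_v}\le\Big(\sum_{v\text{ active}}\theta_v^2(\pi_v+3\beta)\Big)^{1/2}\le\sqrt{1+3\beta k}\ \|\theta\|_G .$$

Each inactive vertex has $\sqrt{h\tau_v}\le\beta/r$, because $h\le\sigma$. The inactive vertices therefore contribute at most $\beta\|\theta\|_G$ in total. Substitution in (19) yields

$$\sqrt{(1-\beta)h/2}\le\big(\sqrt{1+3\beta k}+\beta\big)\|\theta\|_G\le(1+2\beta k)\|\theta\|_G .$$

Since $\beta k\le\varepsilon/4$, we conclude that

$$\|\theta\|_G\ge(1-3\beta k)\sqrt{h/2}>(1-\varepsilon)\sqrt{h/2}.$$

This is the contrapositive of part 2. ∎

### F. Proof of the Corollary

Choose a polytope $\Pi=\{y:\ a_j^\top y\le1,\ j=1,\dots,p\}$ with $\mathcal K\subset\Pi\subset(1+\varepsilon/3)\mathcal K$. Choose $\rho\in(0,1)$ so small that $1-\rho+\rho a_j^\top y\ge0$ on $\mathcal K$ for every $j$. Apply Theorem 3 to the complete graph on $p$ vertices, with accuracy $\rho\varepsilon/2$. Define

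$$\theta_j(y)=\sqrt{h/2}\,\big(1-\rho+\rho a_j^\top y\big),\qquad J(y)=\bar x(\theta(y)).$$

Since $\Pi$ is bounded, the vectors $a_j$ span $\mathbb R^d$, and $J$ is injective.

If $y\in(1-\varepsilon)\mathcal K$, then $0\le\theta_j(y)\le(1-\rho\varepsilon)\sqrt{h/2}$ for all $j$, so $J(y)$ is forbidden. If $y\notin(1+\varepsilon)\mathcal K$, then some $j$ has

$$a_j^\top y>\frac{1+\varepsilon}{1+\varepsilon/3}\ge1+\frac\varepsilon2 .$$

Thus $\theta_j(y)\ge(1+\rho\varepsilon/2)\sqrt{h/2}$, and $J(y)$ is assignable. ∎

### G. Proof of Theorem 4

We use two published results.

- There is $c_0>0$ such that, for every sufficiently large fixed $\Delta$, approximating $\alpha(G)$ within $\Delta^{c_0}$ on graphs of maximum degree at most $\Delta$ is NP-hard [16].
- For every fixed $\epsilon\in(0,1)$, approximating $\alpha(G)$ within $r_0^{1-\epsilon}$ on graphs with $r_0$ vertices is NP-hard [17].

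Take $\varepsilon=1/2$ in the construction, so that $\beta=1/(8k)$. Suppose that $h$ is known within a factor of two. By (14), an approximation of $s^*$ within a factor $\gamma$ then gives an approximation of $\alpha(G)$ within $c_1\gamma^2$, where $c_1$ is an absolute constant.

*Part 1.* Given $\gamma$, fix a sufficiently large $\Delta$ with $\Delta^{c_0}>c_1\gamma^2$. The numbers $k,\beta,\delta,\sigma$ and a rational approximation of $h$ depend only on $f$ and $\Delta$, so they are constants of the reduction. By (10), $\Lambda$ and $L$ are polynomial in $r$.

Each product $\varphi=\psi\tilde\psi$ in the definition of $\chi$ is bounded and Lipschitz on $[0,\infty)$. Hence $\varphi f$ also satisfies (15). Shifting by half a period gives

$$\Big|\int\varphi(t)f(t)e^{i\xi t}dt\Big|\le\frac12\int\big|(\varphi f)(t+\pi/|\xi|)-(\varphi f)(t)\big|\,dt=O(|\xi|^{-\nu}).$$

We may therefore take $\omega$ to be a fixed integer multiple of $r^{\lceil1/\nu\rceil}$. The plant is then computable in polynomial time, with polynomially bounded numerators and denominators. This proves the approximation statement.

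By (14), $s^*$ lies between a positive constant times $r^{-1/2}$ and a constant. Testing the assignability of $2^j\bar x$ for $O(\log r)$ integers $j$ locates $s^*$ within a factor of two. Hence the decision problem is also NP-hard.

*Part 2.* Let $f(t)=e^{-t}$, and let $G$ have $r_0\ge2$ vertices. Take $\Delta=r_0-1$ and $\delta=\beta/2$. Then $k=r_0+1$, $r=r_0+8k$, $n=O(r_0^2)$, and $\langle e^{-2\delta T}\rangle=1/(1+\beta)\ge1-\beta$. Direct integration gives

$$\Gamma_{jj'}=\binom{j+j'}{j}(1+\beta)^{-(j+j'+1)},\qquad \chi(\omega)\le\frac{4^k}{\omega}.$$

The Pascal matrix $\big(\binom{j+j'}{j}\big)_{0\le j,j'<k}$ has all leading principal minors equal to one, and its trace is at most $4^k$. Its eigenvalues thus lie in $[4^{-k(k-1)},4^k]$. The number $h$ is the ratio of the last two leading principal minors of $\Gamma$, so

$$h=(1+\beta)^{-(2k-1)}\in[e^{-1/4},1].$$

It follows that $\sigma=4^{k^2}$ and $\omega=2rk\sigma4^k/\beta$ are admissible. All the data have bit length polynomial in $r_0$. An approximation of $s^*$ within $n^{1/4-\epsilon}$ would then approximate $\alpha(G)$ within $O(r_0^{1-4\epsilon})$, which is NP-hard by [17]. ∎

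## References

[1] M. Soltani and A. Singh, "Control design and analysis of a stochastic network control system," arXiv:1704.00236, 2017.

[2] W. L. De Koning, "Infinite horizon optimal control of linear discrete time systems with stochastic parameters," *Automatica*, vol. 18, 1982.

[3] Y. Hosoe and T. Hagiwara, "Equivalent stability notions, Lyapunov inequality, and its application in discrete-time linear systems with stochastic dynamics determined by an i.i.d. process," *IEEE Trans. Automatic Control*, vol. 64, 2019.

[4] D. D. Huff, M. Fiacchini and J. M. Gomes da Silva Jr., "Necessary and sufficient convex condition for the stabilization of linear sampled-data systems under Poisson sampling process," *IEEE Control Systems Letters*, vol. 6, 2022.

[5] Y. Chen, T. T. Georgiou and M. Pavon, "Optimal steering of a linear stochastic system to a final probability distribution, part II," arXiv:1410.3447, 2014.

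[6] I. M. Balci and E. Bakolas, "Covariance steering of discrete-time linear systems with mixed multiplicative and additive noise," arXiv:2210.01743, 2022.

[7] J. Löfberg, "Static output-feedback stabilization is NP-hard," arXiv:2609.16886, 2026.

[8] A. A. Ahmadi, A. Chaudhry, I. Narang and Y. Tang, "Complexity of output feedback stabilization," arXiv:2609.20636, 2026.

[9] G. Barkai and I. Shames, "On the NP-hardness of unconstrained static output feedback stabilization," arXiv:2609.38728, 2026.

[10] Z. Liu, "Computational complexity of static output feedback stabilization," arXiv:2610.00390, 2026.

[11] H. Kimura, "Pole assignment by gain output feedback," *IEEE Trans. Automatic Control*, vol. 20, 1975.

[12] V. D. Blondel, M. Gürbüzbalaban, A. Megretski and M. L. Overton, "Explicit solutions for root optimization of a polynomial family with one affine constraint," *IEEE Trans. Automatic Control*, vol. 57, 2012.

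[13] S. Y. Park and A. Sahai, "Intermittent Kalman filtering: eigenvalue cycles and nonuniform sampling," arXiv:1308.6107, 2013.

[14] N. Vlassis, M. L. Littman and D. Barber, "On the computational complexity of stochastic controller optimization in POMDPs," *ACM Trans. Computation Theory*, vol. 4, 2012.

[15] S. Parrott, "On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem," *J. Functional Analysis*, vol. 30, 1978.

[16] N. Alon, U. Feige, A. Wigderson and D. Zuckerman, "Derandomized graph products," *Computational Complexity*, vol. 5, 1995.

[17] D. Zuckerman, "Linear degree extractors and the inapproximability of Max Clique and Chromatic Number," *Theory of Computing*, vol. 3, 2007.
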